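# Optimal Approximation Ratios for Linear Contract Design with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who chooses a linear contract using predictions of the agent's costs and expected rewards. Rewards lie in $[1,R]$, and predictions are correct up to a factor $\gamma$. The known guarantee improves on the trivial approximation ratio $R$ only when $\gamma=1+O(1/R)$. We give tight bounds for every $\gamma$ in terms of one quantity, $D=(R-1)(1-\gamma^{-4})$. The optimal deterministic ratio lies between $1+D$ and $1+D+3\sqrt D$. The optimal randomized ratio is exponentially smaller, and lies between $\ln(1+D)$ and $\ln(1+D)+6$. As $D\to0$, both are $1+\Theta(\sqrt D)$, and we determine both leading constants. Our algorithms run in near-linear time. Finally, we show that not knowing $\gamma$ costs a randomized algorithm a factor of $\ln\ln R+O(1)$, and that this factor is unavoidable.

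## 1 Introduction

In a hidden-action contract, a principal pays an agent according to an outcome that the agent influences at a private cost. A linear contract hands the agent a fixed share $\alpha$ of the reward. The best share is easy to compute from the cost and expected reward of each action, but the principal often has only estimates of these numbers.

Anonymous (2026) formulated this problem with rewards in $[1,R]$ and multiplicative prediction error $\gamma$. Their main result (Theorem 4) is a deterministic polynomial-time algorithm with parameters $\eta,\sigma,\delta$. When $2R(\gamma-1/\gamma)\le\eta$, its approximation ratio is at most
$$\frac{\sigma^2\gamma^3\delta}{\left(1-\eta\frac{\sigma+1}{\sigma-1}\right)\left(\frac1\gamma-\frac{2\eta\delta}{\delta-1}\right)}.\tag{1}$$
For arbitrary errors its ratio is at most $R$, and they prove a matching lower bound by an argument that applies to deterministic algorithms.

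Bound (1) needs $\eta<1/2$, and hence $\gamma<1+1/(4R)$. This leaves open whether less accurate predictions are useful at all. It also leaves open the best ratio for accurate predictions, the power of randomization, and the need to know the error in advance.

In this work, we answer these questions. Put
$$D=(R-1)(1-\gamma^{-4}),\qquad Q=(2-1/R)D.$$
Let $r_{\rm det}(\gamma)$ and $r_{\rm rand}(\gamma)$ be the best deterministic and randomized ratios under error at most $\gamma$. For $R\ge2$, our contributions are the following.

- **Every error level (Theorems 1–4).** For all $\gamma\ge1$,
$$1+D\le r_{\rm det}\le1+D+3\sqrt D,\qquad \ln(1+D)\le r_{\rm rand}\le\ln(1+D)+6.$$
The upper bounds are achieved in $O(N\log N)$ time for $N$ actions. The deterministic algorithm keeps the robustness guarantee $R$.

- **Sharp constants for accurate predictions (Theorems 1–4).** As $D\to0$, uniformly in $R$,
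$$r_{\rm det}=1+(2+o(1))\sqrt Q,\qquad r_{\rm rand}=1+(\sqrt2+o(1))\sqrt Q.$$

- **Unknown error (Theorems 5–7).** The optimal randomized robustness is exactly $R\ln R/(R-1)$. One algorithm, which is not given $\gamma$, has ratio at most $(\ln\ln R+14)\,r_{\rm rand}(\gamma)$ for all $\gamma$ simultaneously. No algorithm achieves a factor below $\ln\ln R-3$.

For example, at $\gamma=1+R^{-1/2}$ the previous guarantee is $R$. The optimal ratios are $(4+o(1))\sqrt R$ without randomization and $\frac12\ln R+O(1)$ with it. For small errors, tuning $\sigma$ and $\delta$ in (1) gives $1+(4+2\sqrt2+o(1))\sqrt\eta$, where $\eta\ge D$. Our coefficients of $\sqrt D$ are at most $2\sqrt2$ and $2$.

### 1.1 Related Works

**Algorithms with Predictions.** Consistency and robustness are the standard criteria in this area (Purohit et al., 2018). Elenter et al. (2024) show that algorithms optimized for these two criteria can fail under tiny errors. For auctions, Caragiannis & Kalantzis (2024) and Sundar et al. (2026) characterize revenue guarantees that depend on an unknown error. Our randomized lower bound for unknown error uses the same kind of budget across error scales. Our upper bound must also handle simultaneous errors in many competing actions.

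**Contract Theory.** Moving a contract toward the principal's rewards absorbs incentive errors at a square-root loss (Dütting et al., 2021). Bacchiocchi et al. (2025) give a tight additive bound of this kind for approximate best responses. Bernasconi et al. (2024) show that worst-case additive regret under cost uncertainty has square-root order, and that randomization improves it by at most a constant factor. Lemma 2(a) is a multiplicative version of this shifting argument. For the approximation ratio, we find that randomization gives an exponential improvement.

Drawing a price log-uniformly is a classical technique (Balcan et al., 2008; Eren & Maglaras, 2010). The corresponding lottery over linear contracts appears in Peng & Tang (2024) and Kambhampati et al. (2024), who study max-min profit. We use it as a building block. Our lower bounds draw on equal-revenue distributions and on hiding a local perturbation, as in Kleinberg & Leighton (2003).

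## 2 Setup

We use the model of Anonymous (2026). An *instance* has $N$ actions. Action $i$ has expected reward $R_i\in[1,R]$ and cost $c_i\in[0,R]$, and $c_1=0$. No action is dominated: there are no $i\ne j$ with $R_i\ge R_j$ and $c_i\le c_j$. Any such expected rewards can be realized with two outcomes, worth $1$ and $R$. We assume $R\ge2$ throughout.

### 2.1 Prediction

The principal knows $R$ and a prediction $(\hat R_i,\hat c_i)_{i\in[N]}$, which is itself an instance.

**Definition 1 (Prediction Error).** The error is at most $\gamma$ if $\hat R_i/\gamma\le R_i\le\gamma\hat R_i$ and $\hat c_i/\gamma\le c_i\le\gamma\hat c_i$ for every $i$. The value $\gamma=\infty$ imposes no restriction and corresponds to $D=R-1$.

**Definition 2 (Approximation Ratio).** The ratio of an algorithm on an instance and a prediction is the profit of the best linear contract divided by the algorithm's expected profit. A random contract is drawn before the agent acts.

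The values $r_{\rm det}(\gamma)$ and $r_{\rm rand}(\gamma)$ are the infima of the worst-case ratio over algorithms that are given $\gamma$. The worst case ranges over all $N$, all predictions, and all instances with error at most $\gamma$. The *robustness* of an algorithm is its worst-case ratio under unrestricted error.

Unless stated otherwise, $\gamma$ is finite. We write
$$\kappa=\gamma^2,\qquad \varepsilon=1-\kappa^{-2},\qquad\text{so that}\quad D=(R-1)\varepsilon\ge\varepsilon.$$

### 2.2 Linear Contract

Under share $\alpha\in[0,1]$, the agent's utility is $U(\alpha)=\max_i(\alpha R_i-c_i)$. Ties favor the principal, so let $\rho(\alpha)$ be the largest reward among the maximizers. The profit is $P(\alpha)=(1-\alpha)\rho(\alpha)$. Fix a maximizer $\alpha^*$ of $P$, and write $\mathrm{OPT}=P(\alpha^*)$.

The function $U$ is convex and piecewise linear, with right derivative $\rho$. Hence $\rho$ is nondecreasing and right-continuous, and $U(\beta)-U(\alpha)=\int_\alpha^\beta\rho$. Since $P(0)\ge1$, we have $\alpha^*\le1-1/R$.

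**Proposition 1 (Anonymous, 2026).** *Every $\alpha\le1-1/R$ satisfies $P(\alpha)\ge\mathrm{OPT}/R$.*

Indeed, $P(\alpha)\ge1-\alpha^*$ if $\alpha\le\alpha^*$, and $P(\alpha)\ge\rho(\alpha^*)/R$ otherwise.

## 3 The Stability of the Agent's Utility

Small errors can move and reorder the shares at which the agent switches actions. They have much less effect on $U$, and therefore on integrals of $\rho$. We find one optimistic contract and bound these integrals near it. Proofs of the lemmas and theorems are in Appendix A.

Define
$$R_i^-=\max\{1,\hat R_i/\gamma\},\quad R_i^+=\min\{R,\gamma\hat R_i\},\quad c_i^-=\hat c_i/\gamma,\quad c_i^+=\gamma\hat c_i,$$
and let $U^-(\alpha)=\max_j(\alpha R_j^--c_j^+)$.

**Definition 3 (Anchor).** For $\tau\in[0,1]$, a *$\tau$-anchor* is a pair $(a,i)$ that maximizes $L=(1-a)R_i^+$ subject to
$$0\le a\le1-\tau,\qquad aR_i^+-c_i^-\ge U^-(a).$$
Given an anchor, set
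$$y=R_i^+,\quad B=\frac a{\kappa^2},\quad A=a+a(\kappa^2-1)\Big(1-\frac1y\Big),\quad q=\frac{A-B}{1-B},\quad V=\frac{y(1-B)}\kappa.$$

The pair $(0,1)$ is feasible, so $L\ge1$. Consequently,
$$a\le1-1/y,\qquad B\le a\le A\le\kappa^2a,\qquad A-B\le A(1-\kappa^{-4})\le2\varepsilon A,\qquad V\ge L/\kappa.\tag{2}$$

**Lemma 1.** *Suppose the error is at most $\gamma$. If $\alpha^*\le1-\tau$, then $\mathrm{OPT}\le L$. Whatever the value of $\alpha^*$,*
$$\int_B^\beta\rho(\alpha)\,d\alpha\ge\frac y\kappa(\beta-A)\qquad\text{for all }\beta\in[B,1].$$

We can use this inequality through a single contract or through a lottery. The *anchor lottery* $\mu$ is the distribution of $1-(1-B)e^{-Z}$, where $Z$ is uniform on $[0,\sqrt{2q}]$.

**Lemma 2.** *Suppose the error is at most $\gamma$.*

*(a) If $q<1$, the contract $\beta=B+\sqrt q\,(1-B)$ has profit at least $G:=V(1-\sqrt q)^2$.*

*(b) The anchor lottery has expected profit at least $V(1-\sqrt{2q})$.*

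## 4 Optimistic Anchor Search

Our deterministic algorithm compares the guarantee of Lemma 2(a) with the profit of at least $1$ that share $0$ secures.

> **Algorithm 1: Optimistic Anchor Search**
>
> **Require:** the prediction, $R$, $\gamma$.
> 1. Compute a $0$-anchor.
> 2. If $q<1$ and $G>1$, return $B+\sqrt q\,(1-B)$.
> 3. Otherwise, return $0$.

**Observation 1 (Complexity).** *An anchor can be computed with $O(N\log N)$ arithmetic operations.*

To see this, build the envelope $U^-$ by sorting. For each $i$, the function $aR_i^+-c_i^--U^-(a)$ is concave and piecewise linear in $a$. Two binary searches find its maximum and its first nonnegative point, if there is one.

**Theorem 1 (Approximation Ratio and Robustness).** *Under error at most $\gamma$, Algorithm 1 has ratio at most*
$$1+D+3\sqrt D.$$
*If $\kappa\sqrt Q<1$, its ratio is also at most $\kappa/(1-\kappa\sqrt Q)^2$, which is $1+2\sqrt Q+O(D)$ as $D\to0$. Its robustness is at most $R$.*

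**Remark 1 (Consistency).** The first bound equals $1$ at $\gamma=1$ and is $o(R)$ whenever $\gamma=1+o(1)$ as $R\to\infty$.

The next theorem shows that the leading terms are optimal for both large and small $D$. None of our lower bounds restricts running time.

**Theorem 2 (Impossibility Result).** *We have $r_{\rm det}(\gamma)\ge1+D$, even with three actions. Moreover, $r_{\rm det}(\gamma)\ge1+(2-o(1))\sqrt Q$ as $D\to0$, uniformly in $R\ge2$.*

## 5 Randomized Anchor Search

The anchor is reliable when the principal's retained share $1-a$ is large compared with $\varepsilon$. Smaller retained shares may be impossible to locate from the prediction. However, those that can be optimal lie between $1/R$ and $O((1+D)/R)$, so a log-uniform lottery covers them at cost $\ln(1+D)+O(1)$.

For $\tau\in[1/R,1]$, let $\Phi_\tau$ be the measure with a unit atom at $0$ and density $1/(1-\alpha)$ on $[1-\tau,1-1/R]$. Its mass is $1+\ln(R\tau)$. Define
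$$\tau_\gamma=\min\{1,16(1+D)/R\},\qquad \Psi_\gamma=\Phi_{\tau_\gamma}+2.1\,\mu_\gamma,$$
where $\mu_\gamma$ is the lottery of a $\tau_\gamma$-anchor. For $\gamma=\infty$, let $\mu_\gamma$ be the unit atom at $0$.

> **Algorithm 2: Randomized Anchor Search**
>
> **Require:** the prediction, $R$, $\gamma$.
> 1. If $D\le1/20$, return a draw from the lottery of a $0$-anchor.
> 2. Otherwise, return a draw from $\Psi_\gamma$, normalized to mass one.

**Lemma 3.** *For $\gamma\in[1,\infty]$ and error at most $\gamma$, we have $\int P\,d\Psi_\gamma\ge\mathrm{OPT}$.*

**Theorem 3 (Approximation Ratio).** *Under error at most $\gamma$, Algorithm 2 has ratio at most $\ln(1+D)+6$. If $D\le1/20$, its ratio is at most*
$$\frac{\kappa}{1-\kappa\sqrt{2Q}}=1+\sqrt{2Q}+O(D).$$

**Theorem 4 (Impossibility Result).** *Even with three actions,*
$$r_{\rm rand}(\gamma)\ge1+\frac{R\ln(1+D)-D}{R-1}\ge\ln(1+D).$$
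*Moreover, $r_{\rm rand}(\gamma)\ge1+(\sqrt2-o(1))\sqrt Q$ as $D\to0$, uniformly in $R\ge2$.*

To protect against an incorrect error bound, we mix in the lottery $\Lambda$ with density $1/((1-\alpha)\ln R)$ on $[0,1-1/R]$.

**Theorem 5 (Robustness).** *The lottery $\Lambda$ has robustness $r_\infty=R\ln R/(R-1)$, which is optimal. For $\lambda\in(0,1)$, using $\Lambda$ with probability $\lambda$ and Algorithm 2 otherwise gives robustness at most $r_\infty/\lambda$. The bounds of Theorem 3 are then multiplied by $1/(1-\lambda)$.*

*Conversely, an algorithm with robustness $r$ and ratio at most $1/(1-\lambda)$ under exact predictions satisfies $\lambda r\ge\ln(R/r)-1$.*

For fixed $\lambda$ and $R\to\infty$, the converse gives $r\ge(1-o(1))\ln R/\lambda$. The mixture is therefore asymptotically optimal.

## 6 Multiscale Anchor Search

We now remove $\gamma$ from the input by combining several guesses. Because the measures $\Phi_\tau$ are nested, the guesses can share their log-uniform parts. We space the guesses widely enough that their anchor lotteries have bounded total weight.

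> **Algorithm 3: Multiscale Anchor Search**
>
> **Require:** the prediction, $R$.
> 1. Let $J=\lceil\sqrt{\ln R}\rceil$. For $1\le j<J$, choose $\gamma_j$ with $\ln(1+D(\gamma_j))=j^2$. Let $\gamma_J=\infty$.
> 2. Put $\tau_j=\tau_{\gamma_j}$. Let $w_1=1$, and let $w_j=(j-1)^{-2}$ for $j\ge2$.
> 3. Return a draw from the normalization of
> $$\Xi=\Phi_{\tau_1}+\sum_{j=2}^Jw_j(\Phi_{\tau_j}-\Phi_{\tau_{j-1}})+2.1\sum_{j=1}^Jw_j\mu_{\gamma_j}.$$

The algorithm computes at most $J$ anchors.

**Theorem 6 (Approximation Ratio).** *For every $\gamma\in[1,\infty]$, the ratio of Algorithm 3 under error at most $\gamma$ is at most*
$$(\ln\ln R+14)\max\{1,\ln(1+D)\}\le(\ln\ln R+14)\,r_{\rm rand}(\gamma).$$

**Theorem 7 (Impossibility Result).** *Consider an algorithm that is not given $\gamma$.*

*(a) If its ratio under error at most $\gamma$ is at most $K\,r_{\rm rand}(\gamma)$ for all $\gamma$, then $K\ge\ln\ln R-3$.*

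*(b) If it is deterministic and this ratio is at most $K\,r_{\rm det}(\gamma)$ for all $\gamma$, then $K\ge\sqrt R/11$.*

## 7 Conclusions

The value of a prediction for linear contract design is governed by $D=(R-1)(1-\gamma^{-4})$. For small $D$, the unavoidable loss has order $\sqrt D$, and randomization reduces it by an asymptotic factor of exactly $\sqrt2$. For large $D$, randomization reduces the ratio from $(1+o(1))D$ to $\ln D+O(1)$.

**Open Questions.** Our bounds do not give the exact ratios when $D$ is a fixed positive constant. The comparison with optimal nonlinear contracts also remains open.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $i^*$ be the action chosen at $\alpha^*$. Then $\alpha^*R_{i^*}^+-c_{i^*}^-\ge U(\alpha^*)\ge U^-(\alpha^*)$. If $\alpha^*\le1-\tau$, the pair $(\alpha^*,i^*)$ is feasible, so $\mathrm{OPT}\le L$.

For the anchor $(a,i)$, put $u=ay-c_i^-$. Feasibility and action 1 give $u\ge U^-(a)\ge a$. Since $R_i\ge y/\kappa$ and $c_i\le\kappa c_i^-$,
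$$U(\beta)\ge\beta y/\kappa-\kappa ay+\kappa u.$$
Since $R_j\le\kappa R_j^-$ and $c_j\ge c_j^+/\kappa$ for every $j$,
$$U(B)=\max_j(aR_j/\kappa^2-c_j)\le U^-(a)/\kappa\le u/\kappa.$$
Subtracting and using $u\ge a$ gives
$$U(\beta)-U(B)\ge\frac{\beta y}\kappa-\kappa ay+\Big(\kappa-\frac1\kappa\Big)a=\frac y\kappa(\beta-A).\qquad\square$$

### A.2 Proof of Lemma 2

If $q=0$, then $A=B$. Divide the inequality of Lemma 1 by $\beta-B$ and let $\beta\downarrow B$. This gives $\rho(B)\ge y/\kappa$, which proves both parts. Now assume $q>0$.

(a) Monotonicity of $\rho$ and Lemma 1 give
$$\rho(\beta)\ge\frac y\kappa\cdot\frac{\beta-A}{\beta-B}=\frac y\kappa(1-\sqrt q).$$
Multiply by $1-\beta=(1-B)(1-\sqrt q)$.

(b) Let $z=\sqrt{2q}$ and $\beta=1-(1-B)e^{-z}$. The lottery has density $1/(z(1-\alpha))$ on $[B,\beta]$. Its expected profit is
$$\frac1z\int_B^\beta\rho\ge\frac Vz(1-e^{-z}-q)\ge\frac Vz\Big(z-\frac{z^2}2-q\Big)=V(1-z).\qquad\square$$

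### A.3 Proof of Theorem 1

Set $G=0$ if $q\ge1$, and let $M=\max\{1,G\}$. The algorithm earns at least $M$, so its ratio is at most $L/M$.

Put $W=y(1-A)$. Since $a\ge A/\kappa^2$,
$$L\le y\varepsilon+W/\kappa^2\le D+\varepsilon+W/\kappa^2.\tag{3}$$
If $W\le1$, this gives $L\le1+D$, and the first bound follows.

Suppose $W>1$. Then $A<1$, so $q<1$. By (2),
$$\kappa Vq=y(A-B)\le2\varepsilon yA=2\varepsilon(y-W)\le2D.$$
The identity $1-q=(1-\sqrt q)^2+2\sqrt q(1-\sqrt q)$ now gives
$$W=\kappa V(1-q)=\kappa G+2\sqrt{\kappa G\cdot\kappa Vq}\le\kappa M+\sqrt{8\kappa MD}.$$
Substitute this into (3) and divide by $M\ge1$. With $x=1/\kappa$, we obtain
$$L/M\le D+\varepsilon+x+\sqrt{8x^3D}=1+D+x(1-x)+\sqrt{8x^3D}.$$
Since $1-x\le\varepsilon\le D$, the last two terms sum to at most $(\sqrt{1-x}+\sqrt{8x})\sqrt D$. By Cauchy–Schwarz, this is at most $3\sqrt D$.

For the second bound, (2) gives $a/(1-a)\le y-1\le R-1$. Hence
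$$q\le\frac{A-B}{1-a}=\frac{a\varepsilon}{1-a}\Big(1+\kappa^2\Big(1-\frac1y\Big)\Big)\le\kappa^2Q.\tag{4}$$
If $\kappa\sqrt Q<1$, it follows that $G\ge(L/\kappa)(1-\kappa\sqrt Q)^2$. The expansion follows from $\kappa^2\le1/(1-D)$ for $D<1$.

Finally, if step 2 returns $\beta$, then $1<G\le(1-\beta)R$. Thus the output is always at most $1-1/R$, and Proposition 1 gives the robustness bound. $\square$

### A.4 Proofs of Lemma 3 and Theorem 3

Write $\tau=\tau_\gamma$. If $\alpha^*\ge1-\tau$, then
$$\int P\,d\Phi_\tau\ge1+\int_{\alpha^*}^{1-1/R}\rho\ge1+\rho(\alpha^*)\Big(1-\alpha^*-\frac1R\Big)\ge\mathrm{OPT}.$$

Otherwise $\tau<1$, and Lemma 1 gives $\mathrm{OPT}\le L$. Since $1+D\ge R\varepsilon$, we have $16\varepsilon\le\tau<1$. Therefore
$$A\le\kappa^2a\le\frac{1-16\varepsilon}{1-\varepsilon}\le1,\qquad q\le\frac{2\varepsilon}{\tau}\le\frac18,\qquad \kappa\le\sqrt{16/15}.$$
By Lemma 2(b), $\mu_\gamma$ earns at least $L/(2\kappa)\ge\mathrm{OPT}/2.1$. This proves Lemma 3.

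The ratio in step 2 of Algorithm 2 is thus at most the mass of $\Psi_\gamma$. This mass is at most $3.1+\ln16+\ln(1+D)<6+\ln(1+D)$.

If $D\le1/20$, then $\kappa^2\le20/19$ and $\kappa\sqrt{2Q}<1/2$. Lemma 1, Lemma 2(b) and (4) bound the ratio in step 1 by $\kappa/(1-\kappa\sqrt{2Q})<6$. $\square$

### A.5 Proofs of Theorems 2 and 4: Every Error Level

We use the following fact here and in A.6. Consider a compact family of $N$-action instances in which rewards and costs strictly increase with the index. Suppose each coordinate other than $c_1=0$ varies by a factor of at most $\kappa$ across the family. Then the family has a *common prediction* with error at most $\gamma$ for every member. To obtain it, take the geometric mean of the minimum and maximum of each coordinate. Both extremes strictly increase with the index, so this prediction is a valid instance.

**The instances.** Fix $\zeta\in(0,1)$. Put $b=1-1/R$, $v=(1-\zeta)(R-1)$ and $T=1+D$. For $t\in[1,T]$, let $\theta=1-t/R$, which ranges over $[b/\kappa^2,b]$. Instance $I_t$ has the following (reward, cost) pairs.

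| | Action 1 | Action 2 | Action 3 |
|---|---|---|---|
| $\theta<b/\kappa$ | $(1,0)$ | $(1+v,\ \theta v)$ | $(R,\ b(R-1))$ |
| $\theta\ge b/\kappa$ | $(1,0)$ | $(1+v/\kappa,\ bv/\kappa)$ | $(R,\ \theta(R-1))$ |

The closure of this family meets the conditions above. We give the algorithm its common prediction.

In $I_t$, the agent takes action 1 at every share below $\theta$. At share $\theta$, the agent takes an action with reward at least $1+v\ge(1-\zeta)R$. Thus $\mathrm{OPT}\ge(1-\zeta)t$. Writing $x=R(1-\alpha)$, the profit satisfies
$$P_t(\alpha)\le x\quad\text{if }x\le t,\qquad P_t(\alpha)=x/R\quad\text{if }x>t.\tag{5}$$

**Deterministic algorithms.** If the output has $x\le1$ or $x>T$, it earns at most $1$ on $I_T$, so the ratio is at least $(1-\zeta)T$. If $1<x\le T$, letting $t\uparrow x$ gives a worst-case ratio of at least $(1-\zeta)R\ge(1-\zeta)T$. Now let $\zeta\to0$.

**Randomized algorithms.** Let $t_0\in[1,R)$ be a random variable with
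$$\Pr[t_0\ge x]=S(x):=\frac{R/x-1}{R-1}\qquad(1\le x\le R).$$
Its density is at least $1/x^2$, and $S(x)\le1/x$. For any random $t$ with $1\le t\le t_0$, property (5) implies
$$\mathbb E_t\,P_t(\alpha)\le1\qquad\text{for every }\alpha.\tag{6}$$
This is immediate for $x\le1$. For $x>1$, the expectation is at most $x/R+x(1-1/R)S(x)=1$. By averaging, (6) also holds for a random contract independent of $t$.

Take $t=\min\{t_0,T\}$. An algorithm with ratio $r$ earns at least $(1-\zeta)t/r$ on $I_t$, so (6) gives $r\ge(1-\zeta)\mathbb Et$. Since $D\le R-1$,
$$\mathbb Et=1+\int_1^TS(x)\,dx=1+\frac{R\ln T-D}{R-1}\ge\ln T.$$
Let $\zeta\to0$. $\square$

### A.6 Proofs of Theorems 2 and 4: Sharp Constants

Fix an integer $m\ge4$. Put $h=8m$ and $\xi=\sqrt Q$. We take $\xi>0$ sufficiently small in terms of $m$. All implicit constants depend only on $m$, and in particular not on $R$.

**The base instance.** Besides action $1=(1,0)$, there is one *grid action* $(y_z,k_z)$ for each $z\in\{-2,-2+1/m,\dots,h\}$. We parametrize contracts by a real number $x$. Define
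$$\alpha(x)=1-\frac{1+\xi(h+4-x)}R,\qquad y_z=R\big(1-\xi(h+1-z)\big),\qquad k_z=\alpha(0)(y_z-1)+\frac{\xi^2z^2}2.$$
To *raise* action $z$ is to replace it by $(\kappa y_z,k_z/\kappa)$. To *lower* it is to replace it by $(y_z/\kappa,\kappa k_z)$.

Since $\varepsilon\le\xi^2$, these operations change rewards and costs by $O(R\xi^2)$. Consecutive rewards differ by at least $R\xi/(3m)$, as do consecutive costs. Also $0<k_z<y_z\le R(1-\xi)$ and $y_z=R(1-O(\xi))$. Hence every modified instance is valid and has strictly increasing rewards and costs.

**Best responses.** Let $x\in X:=[-1,h+4]$. Expanding the definitions gives
$$\alpha(x)y_z-k_z=g(x)-\frac{\xi^2}2(x-z)^2,\qquad g(x)=\alpha(0)+\xi x-\xi^2x(h+1)+\frac{\xi^2x^2}2.$$
Both $\kappa-1$ and $1-1/\kappa$ equal $(\varepsilon/2)(1+O(\xi^2))$. Since $R\ge2$,
$$\alpha(x)y_z+k_z=(R-1)(2-1/R)(1+O(\xi)).$$
Raising or lowering an action therefore changes its utility by $\pm(\xi^2/2)(1+O(\xi))$.

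Define the *score* of a grid action by subtracting $g(x)$ from its utility and multiplying by $2/\xi^2$. The score is
$$\begin{cases}-(x-z)^2&\text{if $z$ is unmodified},\\ 1-(x-z)^2+O(\xi)&\text{if $z$ is raised},\\ -1-(x-z)^2+O(\xi)&\text{if $z$ is lowered}.\end{cases}$$
If the agent chooses grid action $z$, modified or not, the profit is
$$1+\xi(3+z-x)+O(\xi^2).\tag{7}$$

The utility of any grid action minus that of action 1 is $\xi x(1-1/R)+O(\xi^2)$. So a grid action is chosen for $x\in[1,h+4]$. Action 1 is chosen at $x=-1$, and by monotonicity at all smaller $x$. The profit is at most $1$ whenever action 1 is chosen. It is also at most $1$ for $x>h+4$, where $1-\alpha(x)<1/R$. In particular, every contract with $x\notin X$ earns at most $1$.

**Deterministic algorithms.** Use the common prediction of all instances obtained by raising a set of grid actions. Let the output be $\alpha(x)$.

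Suppose first that $x\in X$. Choose $z^*\in\{3,9\}$ with $|z^*-x|\ge3$. Let $z_0$ be the largest grid point not exceeding $x-1+2/m$. Raise exactly $z^*$ and $z_0$.

If $z_0<h$, then $0<x-z_0<1-1/m$. The score of $z_0$ at $x$ is then at least $1/m-O(\xi)>0$, and no other score is positive. If $z_0=h$, every grid point is at most $z_0$. In both cases the agent chooses action 1 or some $z\le z_0$. By (7), the algorithm earns at most
$$1+\xi(2+2/m)+O(\xi^2).$$

Now consider $x^*=z^*-1+1/m$. Since $\min\{h,x-1\}\le z_0\le x$, we have $|x^*-z_0|\ge2$. Thus $z^*$ is the only action with a positive score at $x^*$, and
$$\mathrm{OPT}\ge1+\xi(4-1/m)-O(\xi^2).$$

If $x\notin X$, raising only $z^*=3$ gives the same two bounds. Hence
$$r_{\rm det}\ge1+(2-3/m)\xi-O(\xi^2).\tag{8}$$

**Randomized algorithms.** For $j\in[m]$, form instance $j$ by raising action $8j$ and lowering every grid action in $[8j-3,8j)$. Each action is modified in at most one instance, so the family has a common prediction.

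In instance $j$, consider $x^*=8j-\sqrt2+1/m$. The raised action has score at least $-1+2/m-O(\xi)$. Every other grid action is lowered or lies at distance more than $1$ from $x^*$, so its score is at most $-1+O(\xi)$. Therefore
$$\mathrm{OPT}_j\ge1+\xi(3+\sqrt2-1/m)-O(\xi^2).$$

Next consider $x\in X$ outside the window $(8j-4,8j+4)$. All modified actions have score at most $-1+O(\xi)$. If $x\le h$, a nearest grid point is unmodified and has score at least $-1/(4m^2)$, so any chosen grid action satisfies $|z-x|\le1/(2m)$. If $x>h$, every grid action has $z<x$. By (7), every contract outside the window earns at most
$$p:=1+\xi(3+1/m)+O(\xi^2)<\mathrm{OPT}_j.$$

The $m$ windows are disjoint, so the algorithm puts probability at most $1/m$ on some window $j$. On instance $j$, it earns at most $\mathrm{OPT}_j/m+(1-1/m)p$. Hence
$$r_{\rm rand}\ge1+(1-1/m)(\sqrt2-2/m)\xi-O(\xi^2).\tag{9}$$

In (8) and (9), subtract $1$ and divide by $\xi$. Then let $\xi\to0$, and finally let $m\to\infty$. $\square$

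### A.7 Proof of Theorem 5

The expected profit of $\Lambda$, multiplied by $\ln R$, is
$$\int_0^{1-1/R}\rho\ \ge\ \alpha^*+\rho(\alpha^*)\Big(1-\frac1R-\alpha^*\Big)=\Big(1-\frac1R\Big)\mathrm{OPT}+\alpha^*\Big(1-\frac{\rho(\alpha^*)}R\Big).$$
The last term is nonnegative, so the robustness is at most $r_\infty$. Theorem 4 gives the matching lower bound as $\gamma\to\infty$. The claims about the mixture follow because profits are nonnegative.

For the converse, let $I'_t$, for $t\in[1,R)$, have the two actions $(1,0)$ and $(R,(1-t/R)(R-1))$. This instance has $\mathrm{OPT}=t$ and satisfies (5), so (6) applies. Use the prediction $I'_1$.

The claim is trivial for $r\ge R$. For $r<R$, set $t=t_0$ if $t_0\ge r$, and $t=1$ otherwise. Then $\Pr[t=1]\ge1-1/r$, and (6) gives
$$1\ge(1-\lambda)\Big(1-\frac1r\Big)+\int_r^R\frac tr\cdot\frac{dt}{t^2}\ge1-\lambda+\frac{\ln(R/r)-1}r.\qquad\square$$

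### A.8 Proof of Theorem 6

The differences $\Phi_{\tau_j}-\Phi_{\tau_{j-1}}$ are nonnegative measures, and the weights $w_j$ are nonincreasing. Hence $\Xi\ge w_j\Psi_{\gamma_j}$ for every $j$.

Let $\ell=\ln(1+D)\le\ln R$ and $j=\max\{1,\lceil\sqrt\ell\rceil\}\le J$. Then $\gamma\le\gamma_j$ and $1/w_j\le\max\{1,\ell\}$. By Lemma 3,
$$\int P\,d\Xi\ge\frac{\mathrm{OPT}}{\max\{1,\ell\}}.$$

It remains to bound the mass of $\Xi$. Since $\tau_j=\min\{1,16e^{j^2}/R\}$, we have $\ln(\tau_j/\tau_{j-1})\le2j-1$. Also $\sum_{n=1}^{J-1}1/n\le1+\frac12\ln\ln R$. The mass is therefore at most
$$2+\ln16+\sum_{n=1}^{J-1}\frac{2n+1}{n^2}+2.1\Big(1+\frac{\pi^2}6\Big)\le\ln\ln R+6.1+\ln16+\frac{3.1\pi^2}6<\ln\ln R+14.$$
Finally, $r_{\rm rand}(\gamma)\ge\max\{1,\ell\}$ by Theorem 4, or by Theorem 5 when $\gamma=\infty$. $\square$

### A.9 Proof of Theorem 7

We use the instances $I'_t$ of A.7 and the inequality $1-\gamma^{-4}\le4(1-1/\gamma)$.

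(a) Under the prediction $I'_1$, instance $I'_t$ has error $\gamma=(R-1)/(R-t)$. Thus $D\le4(t-1)$, and Theorem 3 gives $r_{\rm rand}(\gamma)\le\ln t+8$. Applying (6) with $t=t_0$ gives
$$1\ge\int_1^R\frac{t}{K(\ln t+8)}\cdot\frac{dt}{t^2}=\frac1K\ln\Big(1+\frac{\ln R}8\Big).$$
Hence $K\ge\ln\ln R-3$.

(b) Put $s=\sqrt R$ and use the prediction $I'_s$. Let $\alpha$ be the output, and let $x=R(1-\alpha)$. If $x\le1$ or $x>s$, then (5) shows that the ratio is at least $s$ when the prediction is exact. Since $r_{\rm det}(1)=1$, we get $K\ge s$.

Otherwise, consider $I'_t$ with $1\le t<x$. Its error satisfies
$$1-\frac1\gamma=\frac{s-t}{R-t}\le\frac{s-1}{R-1}.$$
Thus $D\le4s$, and Theorem 1 gives $r_{\rm det}(\gamma)\le11s$. By (5), the algorithm's ratio on $I'_t$ is $Rt/x$, which tends to $R$ as $t\uparrow x$. Hence $K\ge R/(11s)=\sqrt R/11$. $\square$
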